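# Secondary cells that do not subdivide: beyond total dual integrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an integer matrix with bounded fibers $\{x\ge 0: Ax=b\}$ and let $c$ be a generic cost vector. Thomas and Weismantel showed that the secondary cell of $c$ is a single Gröbner cell if $yA\le c$ is totally dual integral, and that the converse fails. We reach the same conclusion from a determinantal condition that is strictly weaker than both total dual integrality and supernormality. This condition is also necessary when the cell is spanned by a basis of the Gale diagram. We then determine the complexity of the conclusion itself. It can be decided in polynomial time for fixed corank. In general it is $\Pi_2^p$-complete, even for $\{0,\pm1\}$-matrices, $0/1$ costs and unimodular secondary cells. Hence no condition in coNP characterizes it, unless NP = coNP.

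## 1 Introduction

Linear and integer programming each sort cost vectors into polyhedral cones. Comparing the two families of cones is one way to measure what integrality adds to a problem. This paper is about the cones that belong to both families.

Throughout, $A\in\mathbb Z^{m\times n}$ has rank $m<n$ and satisfies $\{x\ge0:Ax=0\}=\{0\}$. Its *corank* is $r=n-m$. For $b\in pos_{\mathbb Z}(A)=\{Ax:x\in\mathbb N^n\}$ consider

$$IP_{A,c}(b)\qquad \min cx:\ Ax=b,\ x\in\mathbb N^n$$

and its linear relaxation $LP_{A,c}(b)$. A vector $c\in\mathbb Q^n$ is *generic* if each of these integer programs has a unique optimum. Its *Gröbner cell* $K_c$ consists of all cost vectors for which the optimum of $IP_{A,c}(b)$ remains optimal, for every $b$. Its *secondary cell* $S_c$ is defined in the same way from the linear programs. These are normal cones of the state polytope and the secondary polytope of $A$, and $K_c\subseteq S_c$ [St91], [ST97].

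Thomas and Weismantel [TW95, Theorem 3.9] found that total dual integrality (TDI) of $yA\le c$ is sufficient but not necessary for $S_c=K_c$. They also found that unimodularity of $S_c$ is neither necessary nor sufficient. Our aim is to weaken their hypothesis and to find out how far any hypothesis of this kind can go.

Section 2 describes both cells in terms of the Gale diagram of $A$.

Section 3 contains the main result, Theorem 3.3. It replaces TDI by a weaker determinantal condition, and gives an exact test for $S_c=K_c$ that runs in polynomial time for fixed $r$.

Section 4 proves the principal part of the theorem: when $r$ is not fixed, deciding $S_c=K_c$ is $\Pi_2^p$-complete.

Finally, Section 5 separates the conditions in the theorem by two small examples.

## 2 Basic properties of secondary and Gröbner cells

The facts in this section are standard or elementary. We prove them in the form needed later.

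Let the columns of $B\in\mathbb Z^{n\times r}$ be a basis of the lattice $\ker(A)\cap\mathbb Z^n$. The rows $\beta_1,\dots,\beta_n$ of $B$ form the *Gale diagram* of $A$. For $u\in\mathbb Z^n$ put

$$P(u)=\{z\in\mathbb R^r:Bz\le u\},\qquad F(u)=P(u)\cap\mathbb Z^r .$$

We call $u$ *feasible* if $F(u)\neq\emptyset$, that is, if $Au\in pos_{\mathbb Z}(A)$. The map $z\mapsto u-Bz$ identifies the polytope $P(u)$ and the set $F(u)$ with the feasible regions of $LP_{A,c}(Au)$ and $IP_{A,c}(Au)$. Minimizing $cx$ becomes maximizing $\bar cz$, where $\bar c=\sum_j c_j\beta_j$.

The map $c\mapsto\bar c$ factors out the lineality space of both cells and sends $\mathbb Z^n$ onto $\mathbb Z^r$. From now on we view $S_c$ and $K_c$ in $\mathbb R^r$. A cone in $\mathbb R^r$ is *unimodular* if it is spanned by a basis of $\mathbb Z^r$. We write $v^+$ for the positive part of a vector, $\vee$ for the componentwise maximum, and $\mathbf 1$ for the all-ones vector.

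**Definition 2.1** *An $r$-set $\sigma$ of row indices is a* basis *if the submatrix $B_\sigma$ is nonsingular. Its* basis cone *is $C_\sigma=\mathrm{cone}\{\beta_j:j\in\sigma\}$. The basis and its cone are* optimal *if $\bar c\in C_\sigma$.*

The following description of $S_c$ goes back to [BFS90].

**Lemma 2.2** *Let $c$ be generic. Then $\bar c$ is interior to every optimal cone and has a unique maximizer on $P(u)$ for every feasible $u$. The cell $S_c$ is the intersection of the optimal cones, and it contains $K_c$.*

*Proof.* Let $\sigma$ be optimal, and let $d\in\mathbb Z^r$ span an extreme ray of $\{z:B_\sigma z\le0\}$. The polytope $P((Bd)^+)$ lies in this cone and contains $0$ and $d$. So $0$ maximizes $\bar c$ on it, and genericity gives $\bar cd<0$. Moreover $\omega d\le0$ for all $\omega\in S_c\cup K_c$. Hence $\bar c$ is interior to $C_\sigma$, and $S_c\cup K_c\subseteq C_\sigma$.

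Conversely, by LP duality each feasible $u$ admits a point $z^*\in P(u)$ and an optimal basis $\sigma$ with $B_\sigma z^*=u_\sigma$. This point maximizes every $\omega\in C_\sigma$ on $P(u)$. It is the only maximizer of the interior vector $\bar c$. $\square$

Write $y\succeq z$ if $\omega y\ge\omega z$ for all $\omega\in S_c$. This is a partial order, because $S_c$ is full dimensional.

**Lemma 2.3** *For generic $c$ the following are equivalent.*

1. *$S_c=K_c$.*
2. *Every nonempty $F(u)$ has a greatest element with respect to $\succeq$.*
3. *For every $z\in\mathbb Z^r$ there is $y\in F((Bz)^+)$ with $y\succeq0$ and $y\succeq z$.*

*Proof.* The inclusion $S_c\subseteq K_c$ says that the maximizer of $\bar c$ on $F(u)$ is always a greatest element. No other point can be greatest, since $\bar c\in S_c$. So 1 and 2 are equivalent. As $0,z\in F((Bz)^+)$, statement 2 implies 3.

Assume 3. For $z',z''\in F(u)$ and $z=z''-z'$ we have $Bz'+(Bz)^+=Bz'\vee Bz''\le u$, and so

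$$z'+F((Bz)^+)\subseteq F(u).\tag{1}$$

Thus any two points of the finite set $F(u)$ have a common upper bound in it. This gives 2. $\square$

The sign pattern in the next lemma is the classical source of greatest elements; see Cottle and Veinott [CV72].

**Lemma 2.4** *(a) If each inequality of a system $Dz\le e$ has at most one positive coefficient, then its solution set is closed under $\vee$.*

*(b) Let $c$ be generic with $\bar c>0$. If any two points of any $P(u)$ have a common componentwise upper bound in $P(u)$, then $S_c\supseteq\mathbb R^r_+$.*

*Proof.* (a) Fix an inequality. The point $z\vee z'$ agrees with one of $z,z'$ in the coordinate with positive coefficient, if there is one. It is at least as large in all other coordinates.

(b) Let $z^*$ maximize $\bar c$ on $P(u)$ and let $z\in P(u)$. A common upper bound of $z^*$ and $z$ in $P(u)$ must equal $z^*$, because $\bar c>0$. So $z\le z^*$. $\square$

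Let $\Delta\ge1$ be an integer that bounds the absolute values of all minors of $B$. The last lemma is the usual bound on test set elements [Schr86, Chapter 17].

**Lemma 2.5** *If $z,z'\in F(u)$, then $z'-z$ is a sum of vectors $g\in\mathbb Z^r$ with $\|g\|_\infty\le r\Delta$ and $z+g\in F(u)$. In particular, $c$ is generic if $\bar c=(1,t,\dots,t^{r-1})$ for an integer $t>r\Delta$.*

*Proof.* Consider the pointed cone of all $y$ such that $By$ lies in a fixed closed orthant containing $B(z'-z)$. By Cramer's rule it is generated by integer vectors with entries of absolute value at most $\Delta$. Write $z'-z=\sum\lambda_ig_i$ with $\lambda_i\ge 0$ and at most $r$ generators. As summands take $\lfloor\lambda_i\rfloor$ copies of each $g_i$, together with the remainder. For each summand $g$, every entry of $B(z+g)$ lies between the corresponding entries of $Bz$ and $Bz'$.

If $z\ne z'$ both maximize $\bar c$, then all summands satisfy $\bar cg=0$. For $\bar c=(1,t,\dots,t^{r-1})$ and $\|g\|_\infty<t$ this forces $g=0$, a contradiction. $\square$

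## 3 From total dual integrality to empty cones

Two sufficient conditions for $S_c=K_c$ are closest to ours. The first is TDI [TW95]. For generic $c$ it says that, for *every* optimal basis, the complementary columns of $A$ have determinant $\pm1$ [Schr86, Theorem 22.5]. Further characterizations of TDI systems appear in [OS12] and [GT25].

The second is due to Hoşten, Maclagan and Sturmfels [HMS04, Theorem 1.1]. They call a configuration *supernormal* if the lattice points in any cone spanned by a subset are nonnegative integer combinations of the members lying in that cone. They prove that no secondary cell subdivides when the Gale diagram is supernormal. Bogart, Raymond and Thomas [BRT10, Theorem 3.5] show that, for primitive vectors, supernormality is equivalent to the integrality of all tight polyhedra $P(u)$, in the sense of Definition 3.2 below.

TDI constrains all optimal cones, while supernormality also constrains cones far away from $\bar c$. We will need only the cones that are both optimal and empty.

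**Definition 3.1** *A basis cone is* empty *if every row of $B$ contained in it lies on one of its extreme rays.*

**Definition 3.2** *The* tightened relaxation *of $IP_{A,c}(b)$ is $\min\{cx:Ax=b,\ x\ge\ell\}$, where $\ell_j=\min\{x_j:Ax=b,\ x\in\mathbb N^n\}$. Following [HMS04], a feasible $u$ is* tight *if $u_j=\max\{\beta_jz:z\in F(u)\}$ for all $j$.*

In Gale coordinates, tightening replaces $u$ by the unique tight $\bar u$ with $F(\bar u)=F(u)$. In the theorem, properties (i)–(v) are numbered as in [TW95].

**Theorem 3.3** *Let $A$ be as in Section 1 and let $c$ be generic. We compare these properties.*

*(i) $S_c=K_c$.*

*(ii) $yA\le c$ is TDI.*

*(iii) $LP_{A,c}(b)$ has an integral optimum for every $b\in pos_{\mathbb Z}(A)$.*

*(iv) The toric ideal of $A$ has a square-free initial ideal with respect to $c$.*

*(v) $S_c\subseteq\mathbb R^r$ is unimodular.*

*(vi) Every empty optimal cone is unimodular.*

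*(vii) The tightened relaxation has an integral optimum for every $b\in pos_{\mathbb Z}(A)$.*

*(viii) For every $z\in\mathbb Z^r$ there is $y\in\mathbb Z^r$ with $By\le(Bz)^+$, $y\succeq0$ and $y\succeq z$.*

*The following hold.*

*a) $(ii)\Rightarrow(iii)\Rightarrow(vi)\Leftrightarrow(vii)\Rightarrow(i)\Leftrightarrow(viii)$.*

*b) If $S_c$ is a basis cone, as it always is when $m=1$ or $r\le2$, then $(i)\Leftrightarrow(v)\Leftrightarrow(vi)$.*

*c) For fixed $r$, property (i) can be decided in polynomial time.*

*d) For unrestricted $r$, deciding (i) is $\Pi_2^p$-complete. It remains $\Pi_2^p$-hard on instances with $A\in\{0,\pm1\}^{m\times n}$ and $c\in\{0,1\}^n$ that satisfy (v).*

Property (iv) is equivalent to (iii) by [TW95] and will not be used. In a supernormal diagram every empty basis cone is unimodular, directly from the definition. So a) contains both earlier sufficient conditions, and Section 5.1 shows that it applies where neither of them does.

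The proof of a) localizes arguments from [HMS04] and [BRT10] at a single cost vector. For $r=2$, part b) also follows from the known description of the Gröbner fan [MT03, Lemma 3.10]. The main new result is d). Related earlier hardness results concern the first level of the polynomial hierarchy: see [DFZ08] for TDI systems and [CO19] for Gröbner and Graver bases.

We prove a)–c) here and d) in Section 4.

**Lemma 3.4** *If $C_\sigma$ is not unimodular, there are $z^*\in\mathbb Q^r\setminus\mathbb Z^r$ and points $z^j\in\mathbb Z^r$, $j\in\sigma$, with $B_\sigma z^j\le B_\sigma z^*$ and $\beta_jz^j=\beta_jz^*$.*

*Proof.* Divide each row of $B_\sigma$ by its gcd to obtain a matrix $Q$ with $D=|\det Q|>1$. Choose an integer vector $y\notin Q\mathbb Z^r$ and put $z^*=Q^{-1}y$. Since row $j$ of $Q$ is primitive, some $z\in\mathbb Z^r$ has $(Qz)_j=y_j$. Subtracting from $z$ large multiples of the integer vectors $DQ^{-1}e_i$, $i\ne j$, gives $z^j$. $\square$

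*Proof of Theorem 3.3 a).* The implication $(ii)\Rightarrow(iii)$ holds by the definition of TDI. Property (iii) says that the maximizer of $\bar c$ on $P(u)$ is integral for all feasible $u$, and (vii) says the same for all tight $u$. So $(iii)\Rightarrow(vii)$. Lemma 2.3 gives $(i)\Leftrightarrow(viii)$.

$(vii)\Rightarrow(i)$. Let $u$ be feasible. The maximizer of $\bar c$ on $P(\bar u)$ lies in $F(\bar u)=F(u)$ and maximizes every $\omega\in S_c$. It is therefore a greatest element of $F(u)$, and Lemma 2.3 applies.

$(vi)\Rightarrow(vii)$. Let $u$ be tight and let $z^*$ maximize $\bar c$ on $P(u)$. Among the optimal bases with $B_\sigma z^*=u_\sigma$, choose one whose cone is minimal under inclusion. If $\beta_i\in C_\sigma$, then $z^*$ maximizes $\beta_i$ on $P(u)$, so $\beta_iz^*=u_i$ by tightness.

Suppose such a $\beta_i$ lies on no extreme ray of $C_\sigma$. Exchange it in turn with each generator that has a positive coefficient in its expansion. The resulting basis cones are strictly smaller than $C_\sigma$ and cover it. One of them contains $\bar c$, contradicting minimality.

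Hence $C_\sigma$ is empty, and so it is unimodular. By tightness, each of its primitive generators takes the same value at $z^*$ as at some lattice point. These generators form a basis of $\mathbb Z^r$, so $z^*$ is integral.

$(vii)\Rightarrow(vi)$. Suppose $C_\sigma$ is optimal, empty and not unimodular. Take $z^*$ and the points $z^j$ from Lemma 3.4. For each row $\beta_i\notin C_\sigma$, Farkas' lemma gives $d\in\mathbb Z^r$ with $B_\sigma d\le0$ and $\beta_id>0$. Adding a large multiple of $d$ to some $z^j$ gives a lattice point $z^i$ with $B_\sigma z^i\le B_\sigma z^*$ and $\beta_iz^i\ge\beta_iz^*$.

Let $u$ be the componentwise maximum of all the vectors $Bz^i$ and $Bz^j$. Then $u$ is tight and $u_\sigma=B_\sigma z^*$. Also $z^*\in P(u)$, because each row in $C_\sigma$ is a nonnegative multiple of a row indexed by $\sigma$. So the fractional point $z^*$ is the maximizer of $\bar c$ on $P(u)$, and (vii) fails. $\square$

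*Proof of Theorem 3.3 b).* If $r\le2$, every extreme ray of an intersection of basis cones passes through a row of $B$. So $S_c$ is a basis cone. If $m=1$, the $r+1$ rows satisfy a single linear relation, with positive coefficients. The basis cones then have disjoint interiors, and only one is optimal.

Now let $S_c=C_\sigma$. An empty optimal cone contains the $r$ independent rows indexed by $\sigma$. They lie on its extreme rays, so it equals $S_c$. Thus $(v)\Rightarrow(vi)\Rightarrow(i)$.

If (v) fails, apply Lemma 3.4 and put $u=\bigvee_{j\in\sigma}Bz^j$. Since $\beta_j\in S_c$ for $j\in\sigma$, a greatest element $y$ of $F(u)$ would satisfy $B_\sigma y=u_\sigma=B_\sigma z^*$. This is impossible because $z^*$ is fractional. So (i) fails. $\square$

*Proof of Theorem 3.3 c).* We use a theorem of Eisenbrand and Shmonin [ES08, Theorem 4.2], which extends work of Kannan. For fixed $r$, given a rational matrix $D$ and a rational polyhedron $Q$, the following sentence can be decided in polynomial time:

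$$\text{for every }(e,z)\in Q\text{ with }z\in\mathbb Z^r\text{ there is }y\in\mathbb Z^r\text{ with }Dy\le e .$$

There are at most $n^r$ bases. By Lemma 2.2 we can therefore compute in polynomial time a matrix $W$ whose rows generate $S_c$. Property (viii) asks whether

$$By\le(Bz)^+,\qquad -Wy\le0,\qquad -Wy\le-Wz$$

has an integer solution for every $z\in\mathbb Z^r$. The hyperplanes $\beta_jz=0$, for $\beta_j\neq0$, divide $\mathbb R^r$ into $O(n^r)$ closed cones, which can be listed in polynomial time. On each cone the right hand side is linear in $z$, so each cone gives one sentence of the above form. $\square$

**Corollary 3.5** *(a) For fixed $r$, one can decide in polynomial time whether the secondary fan and the Gröbner fan of $A$ coincide.*

*(b) Unless NP = coNP, no property of $(A,c)$ in coNP is equivalent to (i) for all generic $c$. In particular, (i) is then not equivalent to the requirement that every optimal basis pass some polynomial time test.*

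*Proof.* (a) Property (viii) depends on $c$ only through $S_c$. The full dimensional secondary cells can be listed by choosing one point in each of the polynomially many regions cut out by the hyperplanes spanned by rows of $B$.

(b) By Theorem 3.3 d), such a property would give $\mathrm{NP}\subseteq\Pi_2^p\subseteq\mathrm{coNP}$. $\square$

Both TDI and (vi) are tests of the kind excluded in (b). So, unless NP = coNP, the gap between (i) and (ii) observed in [TW95] cannot be closed by a better test on bases.

## 4 Covering radii and secondary cells

This section proves Theorem 3.3 d). After the upper bound, we encode the covering radius of a code in two cost vectors for a group problem. We then build a unimodular secondary cell that subdivides exactly when these two cost vectors disagree.

### 4.1 Membership in $\Pi_2^p$

We claim that (i) fails if and only if there are $g\in\mathbb Z^r$ and $\omega\in\mathbb Q^r$ of polynomial size such that

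$$\omega g>0,\qquad \omega\in C_\sigma\ \text{ for all optimal }\sigma,\qquad \bar cy\le0\ \text{ for all }y\in F((Bg)^+).$$

Such a pair shows that $\omega\in S_c\setminus K_c$.

Conversely, suppose (i) fails. Then some extreme ray of $S_c$ is not in the convex cone $K_c$. This ray is cut out by facets of basis cones, so it has a generator $\omega$ of polynomial size. For some $u$, the maximizer $z$ of $\bar c$ on $F(u)$ does not maximize $\omega$. Lemma 2.5 gives $g$ with $\|g\|_\infty\le r\Delta$, $z+g\in F(u)$ and $\omega g>0$. The third condition follows from (1).

Bases and points of $F((Bg)^+)$ have polynomial size, so (i) is in $\Pi_2^p$. In the same way, $c$ fails to be generic exactly when some $g\ne0$ with $\|g\|_\infty\le r\Delta$ and $\bar cg=0$ satisfies the third condition. So genericity may be made part of the question.

### 4.2 Two cost vectors for a group problem

Let $H\in\mathbb F_2^{k\times N}$. For $s\in\mathbb F_2^k$ let $\nu(s)$ be the least Hamming weight of a solution of $H\eta=s$. The *covering radius* is $R=\max_s\nu(s)$. McLoughlin [McL84] proved that deciding $R\le\rho$, given $H$ and an integer $\rho$, is $\Pi_2^p$-complete. We may assume that $H$ has rank $k$ and that $0\le\rho<k$, since the other instances are trivial.

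Put $p=2k+N+1$. Write $x\in\mathbb Z^p$ as $x=(\xi,\eta,w)$. Here $\xi$ has entries $\xi_{i0},\xi_{i1}$ for $1\le i\le k$, the vector $\eta$ has $N$ entries, and $w$ is the last coordinate. Define $\pi:\mathbb Z^p\to\mathbb F_2^k\times\mathbb F_2^k$ by

$$\pi(x)=\big((\xi_{i0}+\xi_{i1}+w)_i,\ \ (\xi_{i1})_i+H\eta\big),$$

and let $L=\ker\pi\supseteq2\mathbb Z^p$. By a *class* we mean a set $(a+L)\cap\mathbb N^p$ with $a\in\mathbb Z^p$. Writing $|\cdot|$ for the coordinate sum and $\kappa=N+k+1$, define positive integer cost vectors by

$$\gamma x=2\kappa|\xi|+2|\eta|+(2k\kappa-2\rho-1)w,\qquad \gamma'x=\gamma x-2w .$$

Since $2\mathbb Z^p\subseteq L$, every minimizer of $\gamma$ or $\gamma'$ on a class is a $0/1$ vector.

**Lemma 4.1** *If $R\le\rho$, then on every class each minimizer of $\gamma$ also minimizes $\gamma'$. If $R>\rho$, then on some class no minimizer of $\gamma$ minimizes $\gamma'$.*

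*Proof.* Let $R\le\rho$. Let $x=(\xi,\eta,w)$ minimize $\gamma$ and let $x'=(\xi',\eta',w')$ minimize $\gamma'$ on the same class. Suppose that $\gamma'x'<\gamma'x$. As $\gamma x\le\gamma x'$, we must have $w=0$, $w'=1$ and $\gamma x'<\gamma x+2$. Therefore

$$2\kappa(|\xi|-|\xi'|-k)>-(2N+2\rho+3)>-2\kappa,$$

so $|\xi|-|\xi'|\ge k$. Each of the $k$ differences $(\xi_{i0}+\xi_{i1})-(\xi'_{i0}+\xi'_{i1})$ is odd and at most $2$. Hence all of them equal $1$, and there is $s\in\{0,1\}^k$ with $\xi_{i,s_i}=1$ for all $i$.

Remove these $k$ ones from $x$, set $w=1$, and add to $\eta$ a $0/1$ vector of weight $\nu(s)\le\rho$ that $H$ maps to $s$. The part removed and the part added both have image $(\mathbf 1,s)$ under $\pi$, so the class is unchanged. The $\gamma$-cost changes by $2\nu(s)-2\rho-1<0$, a contradiction.

Let $R>\rho$. Deleting a one from a minimum weight solution leaves a minimum weight solution for another right hand side. So some $s$ has $\nu(s)=\rho+1$. Consider the $0/1$ points with $\pi(x)=(\mathbf 1,s)$.

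If $w=0$, then $|\xi|\ge k$. The least cost is $2k\kappa$ for both cost vectors, attained by setting only the $\xi_{i,s_i}$ to one.

If $w=1$, then either $\xi=0$ and $H\eta=s$, or $\xi$ alone costs at least $2\kappa>2(\rho+1)$. So the least cost of $(\xi,\eta)$ is $2(\rho+1)$. The least total is $2k\kappa+1$ for $\gamma$ and $2k\kappa-1$ for $\gamma'$.

Thus the minimizers of $\gamma$ have $w=0$, and those of $\gamma'$ have $w=1$. $\square$

### 4.3 A monotone basis

Next we choose coordinates in which a minimizer of $\gamma$ is a componentwise largest point. Unimodular transformations to the sign pattern of Lemma 2.4 are known for simplices [Pn68], [DM98]. Here the transformation must also respect both cost vectors. We use a perturbation in the manner of Paz and Schnorr [PS87].

**Lemma 4.2** *One can compute in polynomial time a matrix $M\in\mathbb Z^{p\times p}$ whose columns form a basis of $L$ and which has the following properties.*

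*(a) The off-diagonal entries of $M$ are negative, and $M^{-1}\ge0$.*

*(b) The row vector $h=\gamma'M$ has at most one negative entry.*

*(c) For each $a\in\mathbb Z^p$, the set $Z(a)=\{z\in\mathbb Z^p:Mz\le a\}$ has a componentwise largest point $\hat z(a)$. The point $\hat x(a)=a-M\hat z(a)$ minimizes $\gamma$ on its class.*

*Proof.* Put $\Gamma=\sum_j\gamma_j$ and $d_j=2(\Gamma e_j-\gamma_j\mathbf 1)\in L$ for $1\le j\le p$. Then $\gamma d_j=0$ and $\sum_jd_j=0$. Using the Hermite normal form [Schr86, Chapter 5], compute a basis $f_1,\dots,f_p$ of $L$ with $d_j\in\mathbb Zf_1+\dots+\mathbb Zf_j$ for $j<p$. Put $E=\max_j\|f_j\|_\infty$ and $T=4p\Gamma E$. The columns of $M$ are

$$v_j=Td_j+f_{j+1}\quad(j<p),\qquad v_p=\varepsilon f_1-\sum_{j<p}v_j=Td_p+\varepsilon f_1-\sum_{j\ge2}f_j,$$

where $\varepsilon=\pm1$ is chosen below. The change from $(f_1,\dots,f_p)$ to $(f_1,v_1,\dots,v_{p-1})$ is integral and unitriangular. So the $v_j$ form a basis of $L$.

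The off-diagonal entries of $M$ are at most $-2T+pE<0$. For $j<p$ we have $\gamma'd_j=4\gamma_j$, so $\gamma'v_j\ge4T-\Gamma E>0$. This proves (b) and the first part of (a).

Choose $\tilde\gamma$ orthogonal to $v_1,\dots,v_{p-1}$, scaled so that $\|\tilde\gamma\|_1=\Gamma$ and $\lambda:=\tilde\gamma\mathbf 1/\Gamma\ge0$. For $j<p$,

$$0=\tilde\gamma v_j=2T\Gamma(\tilde\gamma_j-\lambda\gamma_j)+\tilde\gamma f_{j+1},$$

so $|\tilde\gamma_j-\lambda\gamma_j|\le E/(2T)$. The entries of $\tilde\gamma-\lambda\gamma$ sum to zero, and hence $\|\tilde\gamma-\lambda\gamma\|_1\le pE/T\le1/4$. Comparing norms gives $|\Gamma-\lambda\Gamma|\le1/4$. Choose $\varepsilon$ with $\varepsilon\tilde\gamma f_1\ge0$. Altogether,

$$\|\tilde\gamma-\gamma\|_1\le\tfrac12,\qquad\tilde\gamma>0,\qquad\tilde\gamma M\ge0.\tag{2}$$

To finish (a), let $Mz\ge0$ and write $z=z^+-z^-$. If $z_i\ge0$, then $(Mz^-)_i\le0$ by the sign pattern. If $z_i<0$, then $(Mz^-)_i\le(Mz^+)_i\le0$. So $Mz^-\le0$, while $\tilde\gamma Mz^-\ge0$ by (2). Since $\tilde\gamma>0$, this forces $Mz^-=0$, and so $z\ge0$. Thus $M^{-1}\ge0$.

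For (c), the set $Z(a)$ is nonempty, bounded above by $M^{-1}a$, and closed under $\vee$. It therefore has a largest point $\hat z$. If $\hat x=a-M\hat z$ had an entry $\hat x_j\ge2$, then $\hat z+2M^{-1}e_j$ would be a larger point of $Z(a)$. So $\hat x$ is a $0/1$ vector.

Let $x=a-Mz$ minimize $\gamma$ on the class. Then $\tilde\gamma(x-\hat x)=\tilde\gamma M(\hat z-z)\ge0$. Both points are $0/1$ vectors, so (2) gives $\gamma(x-\hat x)\ge-1/2$. As $\gamma$ is integral, $\gamma\hat x\le\gamma x$. $\square$

Lemmas 4.1 and 4.2 together give

$$R\le\rho\iff\hat x(a)\text{ minimizes }\gamma'\text{ on its class for every }a\in\mathbb Z^p.\tag{3}$$

### 4.4 The secondary cell

Let $\mu$ be the largest entry of $M^{-1}$, and put $\Theta=\lceil p\mu\rceil$ and $r=p+1$. Let $B$ be the coefficient matrix of the following system in $(q,z)\in\mathbb R\times\mathbb R^p$, with right hand side $u=(a,a',u_1,u_2,u_3)$:

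$$\begin{aligned}
Mz&\le a, &&\text{(B1)}\\
z-\Theta q\mathbf 1&\le a', &&\text{(B2)}\\
q-hz&\le u_1, &&\text{(B3)}\\
q&\le u_2, &&\text{(B4)}\\
-q-\textstyle\sum_j z_j&\le u_3. &&\text{(B5)}
\end{aligned}$$

The rows (B2) and (B4) form a submatrix $B_0$ of determinant $\pm1$. Let $B_1$ consist of the other rows. With the columns ordered accordingly, $A=(-B_1B_0^{-1}\mid I)$ is an integer matrix with Gale diagram $B$. Rows (B2), (B4) and (B5) show that $P(0)=\{0\}$, so $A$ satisfies our standing assumptions.

Take $\bar c=(1,t,\dots,t^p)$, where $t>r\Delta$ is an integer of polynomial size obtained from Hadamard's bound. This is a nonnegative integer combination of the rows of $B_0$, so it comes from some $c\in\mathbb N^n$. By Lemma 2.5, $c$ is generic.

**Lemma 4.3** *Any two points of $P(u)$ have a common componentwise upper bound in $P(u)$. If $R\le\rho$, the same holds for $F(u)$.*

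*Proof.* Let the points be $(q,z)$ and $(q',z')$, with $\delta=q-q'\ge0$. Put $x=a-Mz\ge0$ and $x'=a-Mz'\ge0$. We first find $z''$, integral in the second case, such that $x''=a-Mz''$ satisfies

$$z'\le z''\le z'+\Theta\delta\mathbf 1,\qquad x''\ge0,\qquad\gamma'x''\le\max(\gamma'x,\ \gamma'x'-\delta).\tag{4}$$

*Real points.* If $x'=0$, take $z''=z'$. Otherwise put $\theta=\min(1,\delta/(\gamma'x'))$ and $z''=z'+\theta M^{-1}x'$. Then $x''=(1-\theta)x'$ and $\gamma'x''=\max(0,\gamma'x'-\delta)$. The entries of $z''-z'$ lie between $0$ and $\mu\theta\|x'\|_1\le\mu\theta\gamma'x'\le\mu\delta$. So (4) holds.

*Integer points, when $R\le\rho$.* Start with $z''=z'$. Perform the following step $\delta$ times, stopping early if $x''$ minimizes $\gamma'$ on its class.

- If some entry $x''_j$ is at least $2$, add $2M^{-1}e_j\in\mathbb N^p$ to $z''$. This subtracts $2e_j$ from $x''$.
- Otherwise $x''$ is a $0/1$ vector. Replace $z''$ by $\hat z(a)$. The increment $M^{-1}(x''-\hat x(a))$ is nonnegative because $\hat z(a)$ is the largest point of $Z(a)$. It is at most $M^{-1}x''\le p\mu\mathbf 1$.

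Each step keeps $x''\ge0$ and raises each coordinate of $z''$ by an amount between $0$ and $\Theta$. Each step lowers $\gamma'x''$ by at least one; for the second kind this follows from (3). If we stop early, then $\gamma'x''\le\gamma'x$, because $x$ lies in the same class. So (4) holds again.

In both cases $(q,z'')$ lies in $P(u)$. Indeed, (B1) and (B4) are clear, and (B5) holds because $(q,z'')\ge(q',z')$. For (B2), we have $z''-\Theta q\mathbf 1\le z'-\Theta q'\mathbf 1\le a'$. Inequality (B3) is equivalent to $q+\gamma'x''\le u_1+\gamma'a$, and (4) gives

$$q+\gamma'x''\le\max(q+\gamma'x,\ q'+\gamma'x')\le u_1+\gamma'a .$$

With $q$ fixed, each of the inequalities (B1)–(B5) has at most one positive coefficient in $z$, by Lemma 4.2 (a) and (b). By Lemma 2.4 (a), the point $(q,z\vee z'')$ is feasible. It is the required upper bound. $\square$

**Proposition 4.4** *For this pair $(A,c)$ we have $S_c=\mathbb R^r_+$. Moreover $S_c=K_c$ if and only if $R\le\rho$.*

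*Proof.* Lemmas 4.3 and 2.4 (b) give $S_c\supseteq\mathbb R^r_+$. Write $\omega=(\omega_0,\omega')$, with $\omega_0$ the coefficient of $q$. The rows (B2), (B4) and the rows (B1), (B4) span the basis cones

$$\{\omega:\omega'\ge0,\ \omega_0+\Theta\,\omega'\mathbf 1\ge0\}\qquad\text{and}\qquad\{\omega:\omega_0\ge0,\ \omega'M^{-1}\ge0\}.$$

Both contain $\mathbb R^r_+$, so both are optimal. Their intersection is $\mathbb R^r_+$. By Lemma 2.2, $S_c=\mathbb R^r_+$, and $\succeq$ is the componentwise order.

If $R\le\rho$, then $S_c=K_c$ by Lemmas 4.3 and 2.3.

If $R>\rho$, then by (3) there are $a$ and $z\in Z(a)$ with $hz\ge h\hat z(a)+1$. Take $u_1=-h\hat z(a)$ and $u_2=1$, and take $a'$ and $u_3$ large. Then $F(u)$ contains $(0,\hat z(a))$ and $(1,z)$. By (B1) and (B4), the only candidate for a common upper bound in $F(u)$ is $(1,\hat z(a))$. This point violates (B3). So $S_c\ne K_c$ by Lemma 2.3. $\square$

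*Proof of Theorem 3.3 d).* Membership was shown in Section 4.1. The construction above takes polynomial time, so Proposition 4.4 proves hardness on generic instances that satisfy (v). It remains to make the entries small.

Choose $l$ minimal such that all entries of $A$ and $c$ have absolute value below $2^{l+1}$. Replace each variable $x_j$ by variables $x_{ji},x'_{ji}$ for $0\le i\le l$. Add rows expressing the equations

$$x'_{ji}-x_{ji}=0\quad(i\le l),\qquad x_{j,i+1}-x_{ji}-x'_{ji}=0\quad(i<l).$$

Expand the coefficients of $Ax$ and $cx$ in binary, and replace each term $\pm2^ix_j$ by $\pm x_{ji}$. The new matrix has entries in $\{0,\pm1\}$, and the new cost vector has entries in $\{0,1\}$.

The substitution $x_{ji}=x'_{ji}=2^ix_j$ identifies the old and new kernel lattices and preserves nonnegativity. Equally many rows and columns were added, so the new matrix satisfies the standing assumptions. Its Gale diagram consists of two copies of each $2^i\beta_j$, and $\bar c$ is unchanged.

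Adjoining positive integer multiples of rows changes neither the collection of basis cones nor the collection of sets $F(u)$. Hence $S_c$, $K_c$ and genericity are all unchanged. $\square$

The reduction concerns one cell. It does not settle the complexity of deciding, for unrestricted $r$, whether the two fans coincide everywhere.

## 5 Two examples

### 5.1 Example: neither TDI nor supernormal

Let

$$A=\begin{pmatrix}2&1&1&1\\1&3&0&1\end{pmatrix},\qquad c=(1,1,0,0).$$

A Gale diagram is $(1,0),(0,1),(-1,2),(-1,-3)$, and $\bar c=(1,1)$. By Lemma 2.4 (a) every nonempty $F(u)$ has a componentwise largest point, so $c$ is generic.

The optimal bases are $\{1,2\}$ and $\{1,3\}$. Only the first spans an empty cone, and this cone is unimodular. So (vi) holds and $S_c=K_c$.

However, for $b=(2,3)$ the LP optimum is $(0,\frac12,0,\frac32)$, so (ii) and (iii) fail. The diagram is not supernormal either, since its last two vectors are primitive and span an empty cone of determinant $5$.

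### 5.2 Example: corank three

Let $B$ have the rows

$$(1,0,0),\ (0,1,0),\ (-1,0,1),\ (0,-1,1),\ (-1,-1,2),\ (-1,-1,-1).$$

They contain a lattice basis and $P(0)=\{0\}$, so they form the Gale diagram of a matrix as in Section 1. Let $c$ be generic with $\bar c>0$.

Lemma 2.4 gives $S_c\supseteq\mathbb R^3_+$, and the optimal bases $\{1,2,3\}$ and $\{1,2,4\}$ give equality. Each $F(u)$ is closed under $\vee$, so (i) and (v) hold. But the cone of $\{1,2,5\}$ is optimal and empty, and its primitive generators have determinant $2$. So (vi) is not necessary for (i).

Now add the row $(1,1,-2)$. Fourier–Motzkin elimination of $z_3$ produces only inequalities with at most one positive coefficient. So the projection of $P(u)$ to $(z_1,z_2)$ is closed under $\vee$. Over a point of this projection, the largest feasible $z_3$ is

$$\min\big(z_1+u_3,\ z_2+u_4,\ (z_1+z_2+u_5)/2\big),$$

which is nondecreasing in $(z_1,z_2)$. Lemma 2.4 (b) therefore still applies, and $S_c=\mathbb R^3_+$ for generic $c$ with $\bar c>0$.

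For $z=(1,-1,0)$, a vector $y$ as in (viii) would need $y_1=1$, $y_2=0$ and $2y_3=1$. So (v) holds while (i) fails. The bound $r\le2$ in Theorem 3.3 b) is therefore best possible.
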